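# SHARP BOUNDS BETWEEN THE ε-ENTROPY AND THE LIMITING UNIFORM DEVIATION OF MEANS FROM THEIR EXPECTATIONS

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $x_1,x_2,\dots$ be independent observations with distribution $P$, and let $F(x,\alpha)$, $\alpha\in\Lambda$, be a class of functions such that

$$0\le F(x,\alpha)\le 1. \tag{1}$$

In [2], continuing their work [1] on events, Vapnik and Chervonenkis proved that

$$\xi_l=\sup_\alpha\Big|\mathbf EF(x,\alpha)-\frac1l\sum_{i=1}^lF(x_i,\alpha)\Big| \tag{2}$$

tends to zero in probability if and only if the entropy rate $c(\varepsilon)=\lim H(\varepsilon,l)/l$ is zero for every $\varepsilon>0$. Here $H(\varepsilon,l)$ is the mean $\varepsilon$-entropy of the class on a sample of size $l$. In all cases $\xi_l$ has a nonrandom limit $\Delta$, so their theorem says that the number $\Delta$ and the function $c$ vanish together.

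In [3] the criterion was extended to other metrics and to classes with an integrable envelope, and in [4] to convergence that is uniform over all distributions. Talagrand [5] showed that when convergence fails, almost all samples from some set of positive probability are shattered with a fixed margin. For indicator functions, a theorem of Vapnik and Chervonenkis (see [6, Chapter 3]) provides such a set with probability equal to the entropy rate. This gives the indicator case of the left inequality in (3) below. The estimates of [7]–[9] relate entropy to shattering with a change of scale by a constant factor.

In [10] the exact scale was found for the worst case over all distributions: there the limiting deviation is twice the radius at which the entropy ceases to grow linearly. The optimal sample size at that scale was obtained in [11]. No such formula holds for a given distribution. For example, the class of all measurable subsets of a nonatomic set of small positive probability has a small $\Delta$, although $c(\varepsilon)>0$ for all $\varepsilon\le1/2$.

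Here we determine the exact relation between $c$ and $\Delta$ for a given distribution. For every class (1) satisfying the measurability assumption of Section 1, we prove that

$$\sup_{\varepsilon>0}\ \varepsilon\,\psi(c(\varepsilon))\ \le\ \Delta\ \le\ 2\int_0^\infty\min\{1,c(\varepsilon)\}\,d\varepsilon, \tag{3}$$

where $\psi$ is the piecewise linear function with vertices $\psi(\log_2k)=k-1$, $k=1,2,\dots$. In particular, $c(\varepsilon)\le\log_2(1+\Delta/\varepsilon)$. The left inequality contains the necessity part of the theorem of [2], and the right one contains the sufficiency part.

Theorem 1 gives (3) for finite samples, with an explicit remainder that depends on neither the class nor the distribution. Theorem 2 gives necessary and sufficient conditions for a function $c$ and a number $\Delta$ to be the entropy rate and the limiting deviation of some class under some distribution. The upper bound in (3) is attained for every possible entropy rate. For every possible rate $c\le1$, the set of values of $\Delta$ is exactly the interval (3).

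The main tool is the container construction of Campos and Samotij [12]. We begin with the definitions.

## 1. ε-entropy and the Limiting Deviation

Throughout, $\log$ is the logarithm to base 2, $[n]=\{1,\dots,n\}$, and $\rho(y,z)=\max_i|y_i-z_i|$.

An $\varepsilon$-net of a nonempty compact set $A\subset\mathbb R^l$ is a finite subset of $\mathbb R^l$ whose distance from each point of $A$ is less than $\varepsilon$. Let $N(\varepsilon,A)$ be the least size of such a net. By compactness, a net remains a net when $\varepsilon$ is slightly decreased. Hence $N(\varepsilon,A)$ is nonincreasing and left-continuous in $\varepsilon$.

For a compact $K\subset\mathbb R$, the number $N(\varepsilon,K)$ equals the largest number $k$ of points of $K$ with mutual distances at least $2\varepsilon$. Indeed, $N(\varepsilon,K)\ge k$ is clear. By compactness, $k$ is unchanged when $\varepsilon$ is replaced by a slightly smaller $\varepsilon'$, and a greedy choice from left to right covers $K$ by at most $k$ intervals of length $2\varepsilon'$. It follows that

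$$2\varepsilon\,(N(\varepsilon,K)-1)\le\operatorname{diam}K,\qquad N(m\varepsilon,K)\ge\lceil N(\varepsilon,K)/m\rceil,\quad m=1,2,\dots. \tag{4}$$

Put $q=q(\varepsilon)=\lfloor1/(2\varepsilon)\rfloor$. A product of nets is a net of the product, so $N(\varepsilon,A)\le(q+1)^l$ for $A\subset[0,1]^l$.

Let $A(x_1,\dots,x_l)$ be the closure of the set of vectors $(F(x_1,\alpha),\dots,F(x_l,\alpha))$, $\alpha\in\Lambda$.

**Measurability assumption.** The functions $F(\cdot,\alpha)$ are measurable. For all $l$ and $y\in\mathbb R^l$, the quantities $\xi_l$ and $\rho(y,A(x_1,\dots,x_l))$ are measurable for the completion of $P^l$.

This is assumed everywhere below; it holds, for instance, for countable classes. It makes $A(x_1,\dots,x_l)$ a random compact set. We put

$$H(\varepsilon,l)=\mathbf E\log N(\varepsilon,A(x_1,\dots,x_l)).$$

This quantity is subadditive in $l$, and therefore

$$c(\varepsilon)=\lim_{l\to\infty}\frac{H(\varepsilon,l)}l=\inf_l\frac{H(\varepsilon,l)}l .$$

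The function $c$ is nonincreasing and vanishes for $\varepsilon>1/2$. It is left-continuous, as one sees by exchanging the infima over $l$ and over $\varepsilon'<\varepsilon$.

In [2] the closure is not taken. The entropy defined there lies between $H(\varepsilon+0,l)$ and $H(\varepsilon,l)$, so (3) and Theorem 1 hold under that convention too.

We consider both the deviation from the expectation and the deviation between two samples:

$$\Delta_l=\mathbf E\xi_l,\qquad D_l=\mathbf E\sup_\alpha\frac1l\Big|\sum_{i=1}^lF(x_i,\alpha)-\sum_{i=l+1}^{2l}F(x_i,\alpha)\Big|.$$

Averaging over subsamples shows that both sequences are nonincreasing. Denote their limits by $\Delta$ and $D$. Jensen's inequality and the triangle inequality give

$$\Delta_l\le D_l\le2\Delta_l. \tag{5}$$

The bounded differences inequality [14] and the Borel–Cantelli lemma give $\xi_l\to\Delta$ almost surely (compare [13]).

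The function $\psi$ in (3) interpolates $2^h-1$ linearly. Thus it is increasing and convex, $\psi(h)\ge2^h-1$, and $\psi(h)=h$ for $0\le h\le1$.

**Theorem 1.** *Let the class satisfy (1) and the measurability assumption. Let $M\ge2$, $l\ge1$ and $n\ge8M^4l$ be integers. Then*

$$2\varepsilon\,\psi\Big(\frac{H(\varepsilon,n)}n\Big)\le D_l+\frac{16}M\qquad\text{for all }\varepsilon>0, \tag{6}$$

$$D_n\le2\int_0^{1/2}\min\Big\{1,\frac{H(\varepsilon,l)}l\Big\}\,d\varepsilon+\frac{17\log M}M. \tag{7}$$

*Consequently, (3) holds.*

For $n\ge128\,l$ and the largest permitted $M$, both remainders are $O\big((l/n)^{1/4}\log(n/l)\big)$. We do not claim that this order is optimal.

Now let $c:(0,\infty)\to[0,\infty)$ be any nonincreasing left-continuous function that vanishes for $\varepsilon>1/2$. For $0<\varepsilon\le1/2$, consider random variables $\kappa$ with positive integer values such that

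$$\mathbf E\log\kappa=c(\varepsilon),\qquad \mathbf E\log\lceil\kappa/m\rceil\le c(m\varepsilon),\quad m=2,3,\dots. \tag{8}$$

Let $\lambda(\varepsilon)$ be the minimum of $\mathbf E\kappa-1$ under these conditions, and put $\lambda(\varepsilon)=\infty$ if they cannot be met. The condition with $m=q+1$ forces $\kappa\le q+1$, so this is a linear program in $q+1$ unknown probabilities. Put

$$L(c)=\sup_{0<\varepsilon\le1/2}\varepsilon\lambda(\varepsilon),\qquad U(c)=2\int_0^{1/2}\min\{1,c(\varepsilon)\}\,d\varepsilon .$$

**Theorem 2.** *Let $c$ be a function as just described, and let $\Delta$ and $D$ be real numbers. There exist a distribution and a class (1), satisfying the measurability assumption, with entropy rate $c$ and limiting deviations $\Delta$ and $D$ if and only if*

$$2L(c)\le D\le U(c),\qquad D/2\le\Delta\le D. \tag{9}$$

*The pair $(c,\Delta)$ occurs if and only if $L(c)\le\Delta\le U(c)$.*

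By Jensen's inequality, $\lambda(\varepsilon)\ge\psi(c(\varepsilon))$. If $c(\varepsilon)\le1$, a variable $\kappa$ with values 1 and 2 gives equality. Thus every function $c\le1$ of the kind described is an entropy rate, and the values of $\Delta$ compatible with it form the segment

$$\Big[\ \sup_\varepsilon\varepsilon c(\varepsilon),\ \ 2\int_0^{1/2}c(\varepsilon)\,d\varepsilon\ \Big].$$

Sections 2–4 prepare the proofs. We shall cover $A(x_1,\dots,x_n)$ by few product sets, all of whose points are nearly reproduced by the class on a random subsample. Both the entropy and the deviation can then be read from the one-dimensional factors of these sets.

## 2. Containers

The following lemma is a variant of Theorem B of Campos and Samotij [12], and the idea of its proof is theirs. We need the conclusion in the form of a coupling, so we give the argument in full.

Let $\Omega$ be a finite set, and let $\mathcal I$ be a nonempty family of its subsets that is closed under taking subsets. Let $0<p\le\delta<1$, and let the random set $W$ contain each element of $\Omega$ independently with probability $p$. For $S\subset\Omega$ put

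$$Z(S)=\mathbf P\{S\cup W\in\mathcal I\}.$$

If $S\in\mathcal I$, then $Z(S)\ge\mathbf P\{W=\emptyset\}=(1-p)^{|\Omega|}$.

**Definition.** The *container* of a set $S\in\mathcal I$ is

$$C(S)=\{\omega\in\Omega:\ Z(S\cup\{\omega\})>(1-\delta)Z(S)\}.$$

**Lemma 1.** (i) *For every $G\in\mathcal I$ there is $S\subset G$ with $|S|\le p|\Omega|/\delta$ and $G\subset C(S)$.*

(ii) *For every $S\in\mathcal I$ one can construct, jointly with $W$, a random set $W'\subset W$ such that $W'\in\mathcal I$ and*

$$\mathbf P\{\omega\in W\setminus W'\}\le\delta p\qquad\text{for all }\omega\in C(S).$$

PROOF. (i) Choose an inclusion-maximal $S\subset G$ with $Z(S)\le(1-\delta)^{|S|}$; the empty set satisfies this inequality. Clearly $S\subset C(S)$. For $\omega\in G\setminus S$, maximality gives

$$Z(S\cup\{\omega\})>(1-\delta)^{|S|+1}\ge(1-\delta)Z(S).$$

Hence $G\subset C(S)$. Since $(1-\delta)^{p/\delta}\le1-p$, we have

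$$(1-\delta)^{|S|}\ge Z(S)\ge(1-p)^{|\Omega|}\ge(1-\delta)^{p|\Omega|/\delta},$$

which is the bound on $|S|$.

(ii) Let $W'$ have the conditional distribution of $W$ given $S\cup W\in\mathcal I$. Then $W'\in\mathcal I$, and for $\omega\in C(S)$

$$\mathbf P\{\omega\in W'\}=p\,\frac{Z(S\cup\{\omega\})}{Z(S)}>(1-\delta)p .$$

It remains to arrange that $W'\subset W$. Since $\mathcal I$ is closed under taking subsets, the conditional probability of $\omega\in W'$ given $W'\setminus\{\omega\}$ is either $p$ or $0$, for every $\omega\in\Omega$. Order $\Omega$. The conditional probability of $\omega\in W'$ given the membership of the preceding elements is then at most $p$. Generate $W$ and $W'$ element by element, comparing the same uniform random variable with $p$ and with this conditional probability. This gives $W'\subset W$. ∎

## 3. Covering of a Set by Boxes

Fix an integer $M\ge2$ and put

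$$\beta=\frac{\log(eM^3)}{M^2},\qquad\gamma=\frac{4\log(2M)}M .$$

The segments $Q_j=[(j-1)/M,\ j/M]$, $j\in[M]$, will be called cells. A *box* is a product $B=K_1\times\dots\times K_n$ in which each $K_i$ is a nonempty union of cells. The factors need not be intervals.

Let $A\subset[0,1]^n$ be nonempty and compact. For $y\in[0,1]^n$ and $J\subset[n]$, define the *defect*

$$d(y,J)=\min_{z\in A}\#\{i\in J:\ |z_i-y_i|>1/M\}.$$

We write $J_m$ for a uniformly distributed $m$-element subset of $[n]$.

**Lemma 2.** *The set $A$ is covered by a family $\mathcal B$ of at most $2^{\beta n}$ boxes such that every point $y$ of every box of $\mathcal B$ satisfies*

$$\mathbf E\,d(y,J_m)\le\frac{2m}M\qquad\text{for all integers }1\le m\le\frac n{2M^4}. \tag{10}$$

PROOF. Let $\Omega=[n]\times[M]$. Let $\mathcal I$ consist of those $S\subset\Omega$ for which some $z\in A$ has $z_i\in Q_j$ for all $(i,j)\in S$. We apply Lemma 1 with $p=M^{-4}$ and $\delta=1/M$.

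For each member of $\mathcal I$ of the form $G=\{(i,j_i):i\in[n]\}$, take a set $S$ given by part (i), and form the box with factors

$$K_i=\bigcup\{Q_j:(i,j)\in C(S)\}.$$

These boxes cover $A$. Each is determined by a set $S$ with at most $s=n/M^2$ elements, so their number is at most

$$\sum_{k\le s}\binom{nM}k\le\Big(\frac{enM}s\Big)^s=2^{\beta n}.$$

Let $y$ lie in the box determined by $S$. Choose $j_i$ with $y_i\in Q_{j_i}$ and $(i,j_i)\in C(S)$. Take the coupling of part (ii) and put $I=\{i:(i,j_i)\in W\}$. The set $I$ contains each index independently with probability $p$. Since $W'\in\mathcal I$, some $z\in A$ satisfies $|z_i-y_i|\le1/M$ whenever $(i,j_i)\in W'$. Consequently,

$$\mathbf E\,d(y,I)\le\sum_{i=1}^n\mathbf P\{(i,j_i)\in W\setminus W'\}\le\delta pn .$$

The function $g(m)=\mathbf E\,d(y,J_m)/m$ is nondecreasing. To see this, for $m\le m'$ draw $J_m$ uniformly inside $J_{m'}$ and use on it the point $z$ that is optimal for $J_{m'}$. Given its size, $I$ is uniformly distributed. Hence for $m\le pn/2$

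$$\delta pn\ge\mathbf E\,d(y,I)\ge g(m)\,\mathbf E\big[|I|\,\mathbf 1\{|I|\ge m\}\big]\ge g(m)(pn-m)\ge g(m)\frac{pn}2 .$$

Thus $g(m)\le2\delta$, which is (10). ∎

## 4. Auxiliary Lemmas

In this section $n\ge8M^4l$ and $A=A(x_1,\dots,x_n)$, and $\mathcal B$ is the family of Lemma 2. Then (10) applies with $m=l$ and with $m=4l$. Making all choices in a fixed order, we may regard $\mathcal B$ as a function of $\mathcal I$. It is then a measurable function of the sample with finitely many values.

The projection $A_J$ of $A$ onto the coordinates in $J$ is the set $A((x_i)_{i\in J})$ of the corresponding subsample.

For a box $B=K_1\times\dots\times K_n$, let $a_i=\min K_i$ and $b_i=\max K_i$. Its centre is the point with coordinates $(a_i+b_i)/2$. Put

$$w(B)=\frac1n\sum_{i=1}^n(b_i-a_i),\qquad h(\varepsilon,B)=\frac1n\sum_{i=1}^n\log N(\varepsilon,K_i),$$

$$w^*=\max_{B\in\mathcal B}w(B),\qquad h^*(\varepsilon)=\max_{B\in\mathcal B}h(\varepsilon,B).$$

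**Lemma 3.** *We have*

$$D_n-3\sqrt\beta\ \le\ \mathbf Ew^*\ \le\ D_l+\frac{13}M .$$

PROOF. Let $\sigma_1,\dots,\sigma_n$ be independent symmetric signs, independent of the sample. Interchanging $x_i$ and $x_{n+i}$ according to these signs and using the triangle inequality, we obtain

$$D_n\le2\,\mathbf E\max_{z\in A}\frac1n\Big|\sum_i\sigma_iz_i\Big|. \tag{11}$$

For a finite $\Gamma\subset[0,1]^n$, the maximal inequality for sub-Gaussian variables [14] states that

$$\mathbf E\max_{t\in\Gamma}\frac1n\Big|\sum_i\sigma_it_i\Big|\le\sqrt{\frac{2\ln(2|\Gamma|)}n}. \tag{12}$$

If $z$ lies in a box $B$ with centre $t$, then $n^{-1}\sum|z_i-t_i|\le w(B)/2$. Applying (12) to the set of centres, conditionally on the sample, we get

$$D_n\le\mathbf Ew^*+2\sqrt{2(\beta+1/n)\ln2}\le\mathbf Ew^*+3\sqrt\beta ,$$

since $\beta n>100$.

For the second inequality, fix the sample and a box $B\in\mathcal B$. Put $y_i=b_i$ if $\sigma_i=1$ and $y_i=a_i$ otherwise. Then $y\in B$. Let $J=J_{4l}$ be independent of the signs. By (10), $\mathbf E\,d(y,J)\le8l/M$.

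Let $R$ be the event that each sign occurs at least $l$ times on $J$. Chebyshev's inequality gives $\mathbf P(R)\ge1-l/(l+1)^2\ge3/4$. On $R$, choose uniformly an $l$-element set $J^+$ of indices in $J$ with positive sign, and an $l$-element set $J^-$ of indices in $J$ with negative sign. The construction is invariant under permutations of $[n]$. Hence, conditionally on $R$, the pair $(J^+,J^-)$ is uniform among ordered pairs of disjoint $l$-element sets.

Using the point of $A$ at which $d(y,J)$ is attained, we find that

$$\frac1l\Big(\sum_{J^+}b_i-\sum_{J^-}a_i\Big)\le\max_{z\in A}\frac1l\Big|\sum_{J^+}z_i-\sum_{J^-}z_i\Big|+\frac2M+\frac{d(y,J)}l .$$

Take expectations conditionally on $R$. The left side gives $w(B)$, and the last term gives at most $\frac43\cdot\frac8M$. Let $T_n$ be the average of the maximum on the right over all ordered pairs of disjoint $l$-element sets. It does not depend on $B$, so

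$$w^*\le T_n+\frac{13}M. \tag{13}$$

Finally, $T_n$ is a U-statistic with a bounded kernel and $\mathbf ET_n=D_l$. ∎

**Lemma 4.** *For every $\varepsilon>0$,*

$$\mathbf Eh^*(\varepsilon)\ge\frac{H(\varepsilon,n)}n-\beta, \tag{14}$$

*and for every $\varepsilon>1/M$,*

$$\mathbf Eh^*(\varepsilon)\le\frac{H(\varepsilon-1/M,\ l)}l+\gamma. \tag{15}$$

PROOF. Taking a product net in each box gives $\log N(\varepsilon,A)\le\beta n+nh^*(\varepsilon)$. This proves (14).

For (15) we use a coding argument of Fano's type. Fix the sample and a box $B\in\mathcal B$. Let $y$ be any random point of $B$ with finitely many values. For an $l$-element set $J$, let $z\in A$ attain $d(y,J)$. Define integers $\tau_i$, $i\in J$, by taking $\tau_i=0$ if $|z_i-y_i|\le1/M$, and otherwise an integer nearest to $M(z_i-y_i)$. The vector $\tau=\tau(y,J)$ has at most $d(y,J)$ nonzero coordinates, and

$$|\tau_i|\le M,\qquad|y_i+\tau_i/M-z_i|\le1/M,\qquad i\in J. \tag{16}$$

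Write $\operatorname{Ent}$ for Shannon entropy with $J$ fixed. Compare the distribution of $\tau$ with the product distribution that gives mass $1-1/M$ to zero and mass $1/(2M^2)$ to each of $\pm1,\dots,\pm M$. Since relative entropy is nonnegative,

$$\operatorname{Ent}\tau(y,J)\le l\log\frac M{M-1}+\log(2M^2)\,\mathbf E_y\,d(y,J).$$

Average over $J$, and use (10) and $\log\frac M{M-1}\le\frac2M$. The result is

$$\mathbf E_J\operatorname{Ent}\tau(y,J)\le\gamma l. \tag{17}$$

Now choose in each $K_i$ a set $Y_i$ of $N(\varepsilon,K_i)$ points with mutual distances at least $2\varepsilon$. Let $y$ be uniform on $\prod Y_i$. For each $J$ fix a smallest $(\varepsilon-1/M)$-net of $A_J$, and let $t$ be an element of it nearest to $(z_i)_{i\in J}$. By (16),

$$|y_i-(t_i-\tau_i/M)|<\varepsilon,\qquad i\in J.$$

At most one point of $Y_i$ satisfies this inequality, so $(t,\tau)$ determines $(y_i)_{i\in J}$. Therefore

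$$\sum_{i\in J}\log N(\varepsilon,K_i)\le\log N(\varepsilon-1/M,A_J)+\operatorname{Ent}\tau(y,J).$$

Averaging over $J$ and dividing by $l$, we obtain

$$h(\varepsilon,B)\le\frac1l\,\mathbf E_J\log N(\varepsilon-1/M,A_J)+\gamma .$$

The right side does not depend on $B$. Take the maximum over $B$ and then the expectation over the sample. This proves (15). ∎

## 5. The Relation Between the Entropy and the Deviation (Proof of Theorem 1 and of Necessity)

PROOF OF THEOREM 1. For $\varepsilon>1/2$ the left side of (6) is zero. Let $\varepsilon\le1/2$. The first inequality of (4) says that

$$2\varepsilon\,\psi(\log N(\varepsilon,K_i))\le b_i-a_i .$$

Apply Jensen's inequality, first to the average over $i$ and then to the expectation over the sample. This gives

$$2\varepsilon\,\psi(\mathbf Eh^*(\varepsilon))\le\mathbf Ew^*.$$

Both $\mathbf Eh^*(\varepsilon)$ and $H(\varepsilon,n)/n$ belong to $[0,\log(q+1)]$. On this segment the slope of $\psi$ is at most $1/\log(1+1/q)\le q\le1/(2\varepsilon)$. By (14) and Lemma 3,

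$$2\varepsilon\,\psi\Big(\frac{H(\varepsilon,n)}n\Big)\le\mathbf Ew^*+\beta\le D_l+\frac{13}M+\beta .$$

Since $\beta\le3/M$, this proves (6).

If $b_i-a_i\ge2\varepsilon$, then $\log N(\varepsilon,K_i)\ge1$. Hence every box satisfies

$$w(B)=2\int_0^{1/2}\frac{\#\{i:b_i-a_i\ge2\varepsilon\}}n\,d\varepsilon\le2\int_0^{1/2}\min\{1,h^*(\varepsilon)\}\,d\varepsilon .$$

Take the maximum over $B$ and then the expectation. Bound the integrand by 1 for $\varepsilon\le1/M$, and use Jensen's inequality and (15) for $\varepsilon>1/M$. With Lemma 3 we obtain

$$D_n\le2\int_0^{1/2}\min\Big\{1,\frac{H(\varepsilon,l)}l\Big\}\,d\varepsilon+\frac2M+\gamma+3\sqrt\beta .$$

For $M\ge2$ the last three terms are at most $2$, $8$ and $7$ times $(\log M)/M$, respectively. This proves (7).

In (6) and (7) let $n\to\infty$, then $M\to\infty$, then $l\to\infty$, using dominated convergence in (7). We get $2\varepsilon\psi(c(\varepsilon))\le D\le U(c)$, and (3) follows from (5). ∎

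*Remark.* Two sample sizes are needed: for $n=l$, neither inequality holds with a remainder that tends to zero uniformly over classes.

For (6), let $4$ divide $l$, and take the indicators of sets of at most $l/4$ points under the uniform distribution on $[0,1]$. Then $D_l=1/4$, whereas $H(1/2,l)/l>0.8$ for large $l$.

For (7), take the indicators of $\lfloor2^{\theta l}\rfloor$ independent events of probability $1/2$, where $\theta$ is small. The integral term is at most $\theta$, whereas the binomial tail estimates show that $D_l$ is of order $\sqrt\theta$ for large $l$.

PROOF OF NECESSITY IN THEOREM 2. Of the inequalities (9), only $2L(c)\le D$ remains to be shown. Fix $\varepsilon\le1/2$. For each integer $M>1/\varepsilon$, apply Section 4 with $l=M$ and $n=8M^5$. Take a box at which $h^*(\varepsilon)$ is attained, choose $i\in[n]$ uniformly and independently of the sample, and put

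$$\kappa_M=N(\varepsilon,K_i)\in\{1,\dots,q+1\}.$$

By (4) and Lemmas 3 and 4,

$$\mathbf E\log\kappa_M\ge c(\varepsilon)-\beta,\qquad2\varepsilon(\mathbf E\kappa_M-1)\le D_M+\frac{13}M,$$

$$\mathbf E\log\lceil\kappa_M/m\rceil\le\mathbf Eh^*(m\varepsilon)\le\frac{H(m\varepsilon-1/M,\ M)}M+\gamma,\qquad m=1,2,\dots.$$

As $M\to\infty$, both $\beta$ and $\gamma$ tend to zero. The upper limit of the last right side is at most $c(\varepsilon')$ for every $\varepsilon'<m\varepsilon$. By left continuity it is at most $c(m\varepsilon)$.

A subsequence of $\kappa_M$ converges in distribution to some $\kappa$. This $\kappa$ satisfies (8), where the equality follows from the first inequality above together with the case $m=1$. It also satisfies $2\varepsilon(\mathbf E\kappa-1)\le D$. Thus $2\varepsilon\lambda(\varepsilon)\le D$. This proves (9), and with it $L(c)\le\Delta\le U(c)$. ∎

## 6. The Relation Between the Entropy and the Deviation (Proof of Sufficiency)

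Let $c$, $\Delta$ and $D$ satisfy (9), and let $P$ be the uniform distribution on $[0,1]$. We use the familiar fact that a function can be altered at the sample points without changing its expectation. The class will be a union of classes $\Phi_r$, where $r$ runs over the rationals in $[0,1/2]$. Those with $r>0$ supply the entropy, and $\Phi_0$ supplies the deviations.

For $r>0$ the number $\lambda(r)$ is finite. Choose a nondecreasing function $\kappa_r:[0,1]\to\{1,\dots,q(r)+1\}$ whose distribution is optimal in (8) for $\varepsilon=r$. Put

$$u_r(x)=2r(\kappa_r(x)-1),\qquad K_r(x)=\{0,2r,4r,\dots,u_r(x)\},\qquad\mu_r=\frac12\int u_r\,dP .$$

Then $\mu_r=r\lambda(r)\le D/2\le\Delta$.

For $r=0$ let $\theta=D/U(c)\le1$, with $\theta=0$ if $U(c)=0$. Put

$$u_0(x)=2\theta\sup\{\varepsilon:c(\varepsilon)>1-x\},\qquad K_0(x)=\{0,u_0(x)\},\qquad\mu_0=D-\Delta,$$

where $\sup\emptyset=0$. By Fubini's theorem, $\int u_0\,dP=\theta U(c)=D$. All the functions $u_r$ are nondecreasing and take values in $[0,1]$.

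Let $\Phi_r$ consist of the Borel functions $f$ such that $f(x)\in K_r(x)$ for all $x$ and $\int f\,dP=\mu_r$. It contains $u_r\mathbf 1_{[0,a]}$ for a suitable $a$, and it is closed under changes at finitely many points within the sets $K_r(x)$. Thus on distinct points $x_1,\dots,x_l$ it produces exactly the product $\prod_iK_r(x_i)$.

Let $\Phi=\bigcup_r\Phi_r$, and write $P_lf$ for the sample mean of $f$. Almost surely, the set $A(x_1,\dots,x_l)$ of the class $\Phi$ is the closure of the union of these countably many products, and

$$\xi_l=\sup_r\max\{\mu_r,\ |P_lu_r-\mu_r|\}.$$

In particular, the measurability assumption holds.

*The deviations.* By the classical Glivenko–Cantelli theorem, sample means converge uniformly over monotone functions with a common bound. Hence the limit of $\xi_l$ is

$$\max\Big\{D-\Delta,\ \Delta,\ \sup_{r>0}\mu_r\Big\}=\Delta .$$

The deviation between two samples is almost surely $\sup_r\max\{P_lu_r,P'_lu_r\}$, where $P_l'$ is the mean over the second sample. Its limit is $\sup_r\int u_r\,dP=D$.

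*The entropy rate.* Denote the rate of $\Phi$ by $\tilde c$. For rational $r\in(0,1/2]$, the points of $\prod_iK_r(x_i)$ have mutual distances at least $2r$. Therefore

$$\tilde c(r)\ge\int\log\kappa_r\,dP=c(r). \tag{18}$$

For the reverse inequality, fix $\varepsilon>0$ and put $\varphi_r(x)=\log N(\varepsilon,K_r(x))$. These functions are nondecreasing in $x$ and have a common bound. We claim that $\int\varphi_r\,dP\le c(\varepsilon)$ for all $r$.

For $r>0$ we have $\varphi_r=\log\lceil\kappa_r/m\rceil$ with $m=\lceil\varepsilon/r\rceil$. By (8), its integral is at most $c(mr)\le c(\varepsilon)$. For $r=0$, the function $\varphi_0$ is the indicator of $\{u_0\ge2\varepsilon\}$. On this set $c(\varepsilon')>1-x$ for all $\varepsilon'<\varepsilon$, so $1-x\le c(\varepsilon)$ by left continuity. The claim follows.

We must also check that the union over $r$ adds nothing to the rate. Fix $M$. For $r>0$, define the *type* of $r$ as the set of pairs $(i,j)$ such that $K_r(x_i)$ meets the cell $Q_j$. The sets $K_r(x)$ increase with $x$, so there are at most $(l+1)^M$ types. Two products of the same type are at Hausdorff distance at most $1/M$. Take a product $\varepsilon$-net for one representative of each type, and one for $r=0$. This gives

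$$\log N(\varepsilon+1/M,\ A(x_1,\dots,x_l))\le\log\big((l+1)^M+1\big)+l\sup_rP_l\varphi_r .$$

Divide by $l$, take expectations, and apply the Glivenko–Cantelli theorem again. We obtain $\tilde c(\varepsilon+1/M)\le c(\varepsilon)$ for all $\varepsilon$ and $M$. Left continuity of $c$ gives $\tilde c\le c$. By (18) and the left continuity of both functions, $\tilde c=c$. Thus (9) is sufficient.

Finally, suppose only that $L(c)\le\Delta\le U(c)$. Then (8) can be satisfied for every $\varepsilon\le1/2$. Any $\kappa$ satisfying it has $\mathbf P\{\kappa>m\}\le\min\{1,c(m\varepsilon)\}$ for all $m\ge1$, and so

$$2\varepsilon(\mathbf E\kappa-1)\le2\varepsilon\sum_{m\ge1}\min\{1,c(m\varepsilon)\}\le U(c).$$

Hence $2L(c)\le U(c)$, and (9) holds with $D=\max\{\Delta,2L(c)\}$. This completes the proof of Theorem 2. ∎

*Remark.* The function $\psi$ in (3) cannot be increased at any point. Given $\varepsilon\le1/2$ and $0\le h\le\log(q(\varepsilon)+1)$, take $\kappa\le q(\varepsilon)+1$ supported on two adjacent integers, with $\mathbf E\log\kappa=h$. The single class $\Phi_\varepsilon$ built from $\kappa$ as above has $c(\varepsilon)=h$ and $\Delta=\varepsilon(\mathbf E\kappa-1)=\varepsilon\psi(h)$.

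## 7. Corollaries

**Corollary 1.** *Let a class (1) satisfy the measurability assumption for every distribution in a nonempty family $\mathcal P$. Then (3) holds with*

$$c(\varepsilon)=\lim_{l\to\infty}\frac1l\sup_{P\in\mathcal P}H(\varepsilon,l),\qquad\Delta=\lim_{l\to\infty}\sup_{P\in\mathcal P}\Delta_l .$$

PROOF. Suprema preserve subadditivity and monotonicity, so the limits exist. The remainders in Theorem 1 do not depend on $P$. Take suprema in (5)–(7) and pass to the limit as in Section 5. ∎

**Corollary 2.** *The inequalities (3) hold for every countable class of measurable real functions whose envelope $F^*(x)=\sup_\alpha|F(x,\alpha)|$ is $P$-integrable.*

PROOF. The inequalities are invariant under an affine change of the scale of values. They therefore hold for the bounded class $F(x,\alpha)\mathbf 1\{F^*(x)\le t\}$. Let $c^t$ and $\Delta^t$ be its rate and its limiting deviation. Treating separately the coordinates with $F^*(x_i)>t$, we find

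$$|\Delta-\Delta^t|\le2\,\mathbf EF^*\mathbf 1\{F^*>t\},\qquad0\le c(\varepsilon)-c^t(\varepsilon)\le\mathbf E\,\mathbf 1\{F^*>t\}\log(1+F^*/\varepsilon).$$

Both bounds tend to zero as $t\to\infty$. Since $\psi$ is continuous and $c^t\le c$, we can pass to the limit in (3). ∎

In [2, Section 7], uniform convergence is also characterized by means of the metric $l^{-1}\sum|y_i-z_i|$ and by means of volumes. We show that for a class (1) each of these determines $D$ exactly. Let $H_1(\varepsilon,l)$ be defined like $H(\varepsilon,l)$, but in this metric.

**Corollary 3.** *For a class (1) and any $\varepsilon_0\ge0$, we have $D\le2\varepsilon_0$ if and only if $H_1(\varepsilon,l)/l\to0$ for every $\varepsilon>\varepsilon_0$.*

PROOF. A smallest net may be taken inside the unit cube. By (11), (12) and Jensen's inequality,

$$D_n\le2\varepsilon+2\sqrt{2\ln2\,(1+H_1(\varepsilon,n))/n}.$$

This proves sufficiency, which is the classical direction.

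Conversely, let $2\varepsilon>D$. Choose $l$ with $D_l<2\varepsilon$, and let $M$ be any integer, at least 2, with $D_l+13/M<2\varepsilon$. The law of large numbers for U-statistics gives $T_n\to D_l$ in probability. By (13), $w^*<2\varepsilon$ with probability tending to one. On this event the centres of the boxes form an $\varepsilon$-net in the new metric, with at most $2^{\beta n}$ elements. Off this event there is a net with $(q+1)^n$ elements. Hence $\limsup H_1(\varepsilon,n)/n\le\beta$, and we let $M\to\infty$. ∎

As in [2], let $A_\varepsilon=\{y:\rho(y,A)<\varepsilon/2\}$, and let $V$ denote volume. By subadditivity, the limit

$$v(\varepsilon)=\lim_{l\to\infty}\frac1l\,\mathbf E\log V(A_\varepsilon(x_1,\dots,x_l))$$

exists. Corollary 1 of [2] says that $D=0$ if and only if $2^{v(\varepsilon)}=\varepsilon$ for all $\varepsilon$.

**Corollary 4.** *For a class (1),*

$$D=\sup_{\varepsilon>0}\big(2^{v(\varepsilon)}-\varepsilon\big)=\lim_{\varepsilon\to\infty}\big(2^{v(\varepsilon)}-\varepsilon\big).$$

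PROOF. We use the notation of Section 4. The inequality between the arithmetic and geometric means gives

$$V(A_\varepsilon)\le\sum_{B\in\mathcal B}\prod_i(\varepsilon+b_i-a_i)\le2^{\beta n}(\varepsilon+w^*)^n .$$

By Jensen's inequality and Lemma 3, $v(\varepsilon)\le\beta+\log(\varepsilon+D_l+13/M)$ for all $l$ and $M$. Hence $2^{v(\varepsilon)}\le\varepsilon+D$.

For the lower bound let $1<s<\varepsilon$, and let $M$ be so large that $s+2/M\le\varepsilon$. Fix the sample and a box with $w(B)=w^*$. Let the $\eta_i$ be independent and uniform on $(a_i-s/2,\ b_i+s/2)$. Let $y_i$ be whichever of $a_i$, $b_i$ is nearer to $\eta_i$, so that $|\eta_i-y_i|<s/2$.

By (16), for a given value of $\tau(y,J)$ the vector $(\eta_i)_{i\in J}$ lies in a translate of $(A_J)_\varepsilon$. Conditioning on $\tau$ lowers differential entropy by at most $\operatorname{Ent}\tau$. Therefore

$$\sum_{i\in J}\log(s+b_i-a_i)\le\log V((A_J)_\varepsilon)+\operatorname{Ent}\tau(y,J).$$

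By concavity, $\log(s+w)\ge\log s+w\log(1+1/s)$ for $0\le w\le1$. Average over $J$ and over the sample, and use (17) and Lemma 3:

$$\log s+(D-3\sqrt\beta)\log(1+1/s)\le\frac1l\,\mathbf E\log V(A_\varepsilon(x_1,\dots,x_l))+\gamma .$$

Let $M\to\infty$, $l\to\infty$ and $s\to\varepsilon$. For $\varepsilon>1$ we obtain

$$\varepsilon(1+1/\varepsilon)^D-\varepsilon\ \le\ 2^{v(\varepsilon)}-\varepsilon\ \le\ D .$$

The left side tends to $D$ as $\varepsilon\to\infty$. ∎
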